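# A Short Proof of the Regret Bound for Parallel Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much machinery is needed to bound the regret of a Gaussian process bandit algorithm whose feedback arrives late or in batches? The main theorem of Desautels, Krause and Burdick (2014) gives such a bound for the GP-BUCB rule in three settings. Its proof passes through twelve lemmas and imports the hardest one, a confidence bound for functions of bounded RKHS norm. We give a self-contained proof of all three cases, with the original parameters and constants. A single application of Bessel's inequality controls the prediction error at every point of the decision set, and a scalar Chernoff bound then replaces the imported result. The proof needs no covariance operator, vector-valued martingale, mixture argument, maximal inequality or Freedman's inequality.

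**Keywords:** Gaussian process, batch selection, regret bound, Bessel's inequality

## 1. Introduction

When experiments run in parallel, each new one must be chosen before the results of recent ones are known. The GP-BUCB rule of Desautels et al. (2014) does this with an upper confidence bound. Its center uses only the observations already received, while its width also accounts for those still pending. Their Theorem 2 shows that if the pending observations carry at most $C$ nats of information about any single function value, the regret bound exceeds that of sequential GP-UCB by at most a factor $e^C$.

Two of the theorem's three cases assume that the reward function is drawn from the prior, and there the confidence intervals follow from Gaussian tails. The difficulty lies in the third case, where the function is a fixed element of a reproducing kernel Hilbert space (RKHS), the decision set is arbitrary, and the noise is any bounded martingale difference sequence.

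Our contributions are the following:

- We obtain the deterministic part of the RKHS confidence bound as one instance of Bessel's inequality (Proposition 1). The same orthogonalization supplies the information gain bound needed in all three cases.
- We obtain the probabilistic part from a Chernoff bound for one real-valued sum. It shows that the worst normalized squared error is at most half the target value plus half its own past maximum, so it never exceeds the target.
- We deduce the full theorem using one further lemma. Cases 1 and 2 follow the known arguments, in shortened form.

We first discuss earlier proofs (Section 2) and fix the setting (Section 3). We then prove the key inequality, state the theorem and compare the proofs (Section 4), before concluding (Section 5). Appendix A completes the proof.

## 2. Related Work

Three lines of work bear on our argument.

### 2.1 Sequential and Parallel Regret Bounds

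Srinivas et al. (2012) proved the sequential version of the theorem, and Desautels et al. (2014) extended it by comparing posterior variances with and without the pending observations. We keep that comparison. We also keep the optimism argument and the Gaussian union bounds of Srinivas et al., including their use of a grid. Chowdhury and Gopalan (2019) treat the RKHS case for a variant of GP-BUCB with a different confidence parameter, again by quoting a confidence bound. Takeno and Iwazaki (2026) improve the dependence on the batch size for Thompson sampling, and note that their technique does not directly tighten the GP-BUCB bound.

### 2.2 Confidence Bounds in an RKHS

The result imported by Desautels et al. is Theorem 6 of Srinivas et al. (2012). Following Dani et al. (2008), its proof bounds the error in a data-dependent RKHS norm, truncates the resulting martingale, applies Freedman's inequality, and concludes by induction.

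The usual modern substitute is a self-normalized inequality for a martingale in feature space (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017; Whitehouse et al., 2023). It is proved by mixing supermartingales, as is the sharper bound of Flynn and Reeb (2025). The most direct proofs we know avoid the mixture. Maran and Szepesvári (2026, Lemma C.2) verify a supermartingale property through a rank-one update of the inverse covariance operator, and Martinez-Taboada et al. (2025) use an inequality of Pinelis for Hilbert-valued variables. Both then apply a maximal inequality, and the result must still be converted into a bound on prediction errors.

### 2.3 Online Regression

Viewing Gaussian prediction as Gram–Schmidt orthogonalization is classical (Kailath, 1968), and the interpretation of the posterior variance as a squared Hilbert space distance is also well known (see Kanagawa et al., 2018). Without its first term, our Inequality (7) follows from the ridge regression identity of Zhdanov and Kalnishkan (2011). Turning a bound on online losses into a confidence set through a scalar martingale is the idea of Abbasi-Yadkori et al. (2012).

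Our Inequality (11) is a counterpart of Lemma 7.2 of Srinivas et al. (2012). Bounding the martingale's variance by earlier errors and then inducting goes back to Dani et al. (2008). What we add is the direct derivation from Bessel's inequality, and a choice of Chernoff parameter that makes the recursion linear, so that neither truncation nor Freedman's inequality is needed.

## 3. Problem Setting and Background

In round $t$ an action $x_t\in D$ yields $y_t=f(x_t)+\varepsilon_t$. With $x^*$ a maximizer of $f$, the cumulative regret is $R_T=\sum_{t\le T}\,[f(x^*)-f(x_t)]$. As in Desautels et al. (2014), maximizers of $f$ and of the decision rule are assumed to exist. Logarithms are natural.

### 3.1 The Gaussian Process Model

The algorithm models $f$ as $\mathcal{GP}(0,k)$ with $k(x,x)\le 1$, and the noise as independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Our $\sigma$ is the noise level written $\sigma_n$ in the original paper. A known nonzero prior mean can be subtracted off. Put $K_n=[k(x_i,x_j)]_{i,j\le n}$ and $\mathbf k_n(x)=[k(x_i,x)]_{i\le n}$. The posterior mean and variance are

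$$\mu_n(x)=\mathbf k_n(x)^{T}(K_n+\sigma^2I)^{-1}y_{1:n},\tag{1}$$

$$\sigma_n^2(x)=k(x,x)-\mathbf k_n(x)^{T}(K_n+\sigma^2I)^{-1}\mathbf k_n(x).\tag{2}$$

We abbreviate $s_i=\sigma_{i-1}(x_i)\in[0,1]$. The maximum information gain is

$$\gamma_T=\sup_{n\le T}\ \sup_{x_1,\dots,x_n\in D}\ \tfrac12\log\det(I+\sigma^{-2}K_n),\tag{3}$$

where, as usual, points may repeat.

### 3.2 Delayed Feedback and the GP-BUCB Rule

In round $t$ only $y_1,\dots,y_{\mathrm{fb}[t]}$ are available, where $0\le\mathrm{fb}[t]\le t-1$. GP-BUCB plays

$$x_t\in\operatorname*{argmax}_{x\in D}U_t(x),\qquad U_t(x)=\mu_{\mathrm{fb}[t]}(x)+\beta_t^{1/2}\sigma_{t-1}(x).\tag{4}$$

To make "available" precise, let $\mathcal F_n$ be generated by $y_{1:n}$ and any auxiliary randomness, such as tie-breaking, which is independent of $f$ and the noise. The event $\{\mathrm{fb}[t]=n\}$ lies in $\mathcal F_n$, and on this event $x_t$ is $\mathcal F_n$-measurable. This describes fixed batches and delays, independent random delays, and the adaptive batches of the GP-AUCB variant. In particular, $x_t$ is $\mathcal F_{t-1}$-measurable.

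### 3.3 Conditional Mutual Information

The information carried by the pending observations is computed within the Gaussian model, with the actions held fixed. A normal variable of variance $v$ has entropy $\frac12\log(2\pi e v)$, so

$$I\big(f(x);y_{\mathrm{fb}[t]+1:t-1}\mid y_{1:\mathrm{fb}[t]}\big)=\log\frac{\sigma_{\mathrm{fb}[t]}(x)}{\sigma_{t-1}(x)}.$$

As Desautels et al. observed, a bound $C$ on this quantity therefore means

$$\sigma_{\mathrm{fb}[t]}(x)\le e^{C}\sigma_{t-1}(x).\tag{5}$$

If $k(x,x)=0$, both sides of (5) are zero.

## 4. Bessel's Inequality and the Regret Bound

Section 4.1 proves the inequality on which the argument rests. Section 4.2 states the theorem, Section 4.3 records a by-product, and Section 4.4 compares our proof with earlier ones.

### 4.1 The Key Inequality

We place the reward function and the noise in a single vector, so that every observation is an inner product with that vector. After orthogonalization, its coordinates are the normalized errors in predicting $y_1,\dots,y_n$ in turn. The normalized error in predicting $f(x)$ is one more coordinate.

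**Proposition 1** *For any $n\ge0$ and $x_1,\dots,x_n\in D$,*

$$\sum_{i=1}^n\log(1+\sigma^{-2}s_i^2)\le2\gamma_n.\tag{6}$$

*If $f$ belongs to the RKHS $\mathcal H_k$ and $\varepsilon_1,\dots,\varepsilon_n$ are any real numbers, then for every $x\in D$,*

$$\frac{(f(x)-\mu_n(x))^2}{\sigma_n^2(x)}+\sum_{i=1}^n\frac{(y_i-\mu_{i-1}(x_i))^2}{\sigma^2+s_i^2}\ \le\ \|f\|_k^2+\sum_{i=1}^n\frac{\varepsilon_i^2}{\sigma^2}.\tag{7}$$

*If $\sigma_n(x)=0$, then $f(x)=\mu_n(x)$ and the first term is read as zero.*

**Proof** Work in $\mathcal H_k\oplus\mathbb R^n$. Let $\phi(x)=k(x,\cdot)$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and set $v_i=\phi(x_i)+\sigma e_i$. The vectors $v_1,\dots,v_j$ have Gram matrix $K_j+\sigma^2I$, and $\langle\phi(x),v_i\rangle=k(x_i,x)$. The orthogonal projection of $\phi(x)$ onto their span thus has coefficients $(K_j+\sigma^2I)^{-1}\mathbf k_j(x)$. Let $h_j(x)$ be $\phi(x)$ minus this projection. By (2), $\|h_j(x)\|=\sigma_j(x)$.

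Since $e_i$ is orthogonal to $\mathcal H_k$ and to $v_1,\dots,v_{i-1}$, Gram–Schmidt orthogonalization turns $v_i$ into

$$w_i=h_{i-1}(x_i)+\sigma e_i,\qquad\|w_i\|^2=\sigma^2+s_i^2.$$

Hence $\det(K_n+\sigma^2I)=\prod_i(\sigma^2+s_i^2)$, and (6) follows from (3).

Now let $F=f+\sigma^{-1}\sum_i\varepsilon_ie_i$. Then $\langle F,\phi(x)\rangle=f(x)$ and $\langle F,v_i\rangle=y_i$, so (1) gives

$$\langle F,h_j(x)\rangle=f(x)-\mu_j(x),\qquad\langle F,w_i\rangle=y_i-\mu_{i-1}(x_i).$$

Thus (7) is Bessel's inequality for $F$ and the orthogonal vectors $w_1,\dots,w_n,h_n(x)$. If $\sigma_n(x)=0$, then $h_n(x)=0$, so $f(x)=\mu_n(x)$ and this vector is omitted. ∎

### 4.2 General Regret Bound

**Theorem 2** *(Theorem 2 of Desautels et al., 2014) Fix $\delta\in(0,1)$, and assume the setting of Section 3 together with one of the following.*

*Case 1: $D$ is finite, $f$ and the noise follow the model of Section 3.1, and*
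$$\alpha_t=2\log\big(|D|t^2\pi^2/(6\delta)\big).$$

*Case 2: $D\subseteq[0,l]^d$ is compact and convex, and $f$ and the noise follow the model of Section 3.1. The derivatives of the sample paths satisfy*
$$\Pr\Big\{\sup_{x\in D}|\partial_jf(x)|>L\Big\}\le ae^{-(L/b)^2}\qquad(L>0,\ j=1,\dots,d),$$
*where $a\ge\delta/(4d)$, $b>0$, and $bl\sqrt{\log(4da/\delta)}$ is an integer. Here*
$$\alpha_t=2\log\big(2t^2\pi^2/(3\delta)\big)+2d\log\big(t^2dbl\sqrt{\log(4da/\delta)}\big).$$

*Case 3: $D$ is any set, $\|f\|_k^2\le M$, the noise satisfies $|\varepsilon_t|\le\sigma$ and $\mathbb E[\varepsilon_t\mid\varepsilon_1,\dots,\varepsilon_{t-1}]=0$, and*
$$\alpha_t=2M+300\gamma_t\log^3(t/\delta).$$

*Run rule (4) with $\beta_t=e^{2C}\alpha_{\mathrm{fb}[t]+1}$ in Cases 1 and 3, and with $\beta_t=e^{2C}\alpha_t$ in Case 2. Suppose that $C>0$ satisfies $I(f(x);y_{\mathrm{fb}[t]+1:t-1}\mid y_{1:\mathrm{fb}[t]})\le C$ for all $t$ and $x$. Then, with probability at least $1-\delta$,*

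$$R_T\le\sqrt{C_1Te^{2C}\alpha_T\gamma_T}+2\quad\text{for all }T\ge1,\tag{8}$$

*where $C_1=8/\log(1+\sigma^{-2})$.*

**Proof** See Appendix A. ∎

### 4.3 Corollary Regret Bound: Other Confidence Parameters

The proof leaves room in Case 3. It also recovers a confidence parameter that Flynn and Reeb (2025) obtained by mixing, the second one below.

**Corollary 3** *Case 3 of Theorem 2 remains true with either*

$$\alpha_t=2M+4\gamma_{t-1}+32\gamma_{t-1}\log(t/\delta)\qquad\text{or}\qquad\alpha_t=M+2\gamma_{t-1}+2\log(1/\delta).$$

**Proof** See the end of Appendix A.3. ∎

### 4.4 Comparison with Earlier Proofs

Table 1 lists what a complete proof of the RKHS confidence bound requires along each route.

| Route | Deterministic part | Probabilistic part |
|---|---|---|
| Srinivas et al. (2012), as used in the original proof | Identities for posterior RKHS norms; a decomposition of the error in these norms | Truncated martingale; Freedman's inequality; induction |
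| Self-normalized bounds | Covariance operator; passage between kernel and feature formulas; separate bias and noise estimates | Supermartingale from a mixture, a rank-one inverse update or Pinelis's inequality; maximal inequality |
| This paper | Bessel's inequality | Scalar Chernoff bound; induction |

*Table 1: Ingredients of the confidence bound in Case 3.*

Quoting the standard self-normalized bound would also not suffice for Case 3 as stated. Its confidence parameter is at least $M+2\log(1/\delta)$. But $\gamma_t\le t/(2\sigma^2)$, so for fixed $t$ the theorem's $\alpha_t$ tends to $2M$ as $\sigma\to\infty$. When $M<2\log(1/\delta)$, the algorithm can therefore use narrower intervals than that bound certifies. Our proof covers small and large $\gamma_t$ by the same calculation.

## 5. Conclusions

The general regret bound for GP-BUCB follows, with its original constants, from Gram–Schmidt orthogonalization and scalar tail bounds. The bounds of Desautels et al. (2014) for fixed and adaptive batch sizes (their Corollaries 3 and 6) are special cases, and so rest on the same elementary facts. The confidence argument does not use the decision rule, and applies to any non-anticipating choice of actions.

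## Appendix A. Proof of Theorem 2

One deterministic lemma serves all three cases. It is the optimism argument of Srinivas et al. (2012), combined with (5).

**Lemma 4** *Suppose that for each $t$ there is a point $z_t\in D$ with $f(z_t)\ge f(x^*)-t^{-2}$ such that*

$$|f(x)-\mu_{\mathrm{fb}[t]}(x)|\le e^{-C}\beta_t^{1/2}\sigma_{\mathrm{fb}[t]}(x)\qquad\text{for }x\in\{x_t,z_t\}.\tag{9}$$

*Then (8) holds.*

**Proof** By (5), the right side of (9) is at most $\beta_t^{1/2}\sigma_{t-1}(x)$. Hence

$$f(x^*)-t^{-2}\le f(z_t)\le U_t(z_t)\le U_t(x_t)\le f(x_t)+2\beta_t^{1/2}s_t.$$

In every case $\alpha_t$ is nondecreasing, so $\beta_t\le e^{2C}\alpha_T$ for $t\le T$. Since $s_t^2\le1$, concavity gives $s_t^2\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}s_t^2)$, and (6) yields $\sum_{t\le T}s_t^2\le C_1\gamma_T/4$. By the Cauchy–Schwarz inequality,

$$R_T\le2e^C\alpha_T^{1/2}\sqrt{TC_1\gamma_T/4}+\pi^2/6,$$

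which implies (8). ∎

### A.1 Case 1: Finite Decision Sets

Given the auxiliary randomness, each action is a function of earlier observations. The likelihood of $y_{1:n}$ is therefore proportional to $\prod_i\exp(-(y_i-f(x_i))^2/(2\sigma^2))$, just as for actions fixed in advance. So in Cases 1 and 2, the law of $f(x)$ given $\mathcal F_n$ is $\mathcal N(\mu_n(x),\sigma_n^2(x))$. The Gaussian tail bound gives, for $\alpha\ge0$ and any $\mathcal F_n$-measurable point $x$,

$$\Pr\big\{|f(x)-\mu_n(x)|>\alpha^{1/2}\sigma_n(x)\ \big|\ \mathcal F_n\big\}\le e^{-\alpha/2}.\tag{10}$$

**Proof** [Theorem 2, Case 1] Apply (10) with $\alpha=\alpha_{n+1}$ to all $x\in D$ and $n\ge0$. The failure probabilities sum to at most $\sum_{n\ge0}6\delta/(\pi^2(n+1)^2)=\delta$. If no failure occurs, (9) holds with $z_t=x^*$, and Lemma 4 applies. ∎

### A.2 Case 2: Convex Decision Sets

**Proof** [Theorem 2, Case 2] Put $L=b\sqrt{\log(4da/\delta)}$ and $m_t=t^2dlL$. By hypothesis $m_t$ is an integer, and it must be positive for $\alpha_t$ to be defined. Cut $[0,l]^d$ into $m_t^d$ equal cubes, and form $D_t$ by fixing one point of $D$ in each cube that meets $D$.

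Except with probability $dae^{-(L/b)^2}=\delta/4$, all partial derivatives of $f$ are bounded by $L$ on $D$. Let $z_t\in D_t$ share a cube with $x^*$. The segment between them lies in $D$, so the mean value theorem then gives

$$f(x^*)-f(z_t)\le L\|x^*-z_t\|_1\le Ldl/m_t=t^{-2}.$$

On each event $\{\mathrm{fb}[t]=n\}$, apply (10) with $\alpha=\alpha_t$ to the points of $D_t\cup\{x_t\}$. These events partition the sample space, so (9) fails in round $t$ with probability at most

$$(m_t^d+1)e^{-\alpha_t/2}=(m_t^d+1)\,\frac{3\delta}{2\pi^2t^2m_t^d}\le\frac{3\delta}{\pi^2t^2}.$$

These bounds sum to $\delta/2$. Thus Lemma 4 applies with probability at least $1-3\delta/4$. ∎

### A.3 Case 3: Bounded RKHS Norm

**Proof** [Theorem 2, Case 3] If $k\equiv0$, then $f\equiv0$ and there is no regret. We may therefore assume that $\gamma_n>0$ for $n\ge1$. Define

$$W_n=\sup_{x\in D}\frac{(f(x)-\mu_n(x))^2}{\sigma_n^2(x)}.$$

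By (7), each $W_n$ is finite and $W_0\le M\le\alpha_1$. By Lemma 4 with $z_t=x^*$, it suffices to show that, with probability at least $1-\delta$, $W_n\le\alpha_{n+1}$ for all $n$.

*Expanding the squares.* Write $\xi_i=\varepsilon_i/\sigma\in[-1,1]$ and $\Delta_i=\mu_{i-1}(x_i)-f(x_i)$, and set

$$p_i=\frac{s_i^2}{\sigma^2+s_i^2},\qquad c_i=\frac{\sigma\Delta_i}{\sigma^2+s_i^2},\qquad S_n=\sum_{i=1}^nc_i\xi_i,\qquad V_n=\sum_{i=1}^nc_i^2.$$

Since $\Delta_i^2\le s_i^2W_{i-1}$, we have $c_i^2\le\Delta_i^2/(\sigma^2+s_i^2)\le p_iW_{i-1}$. The $i$th summand on the right of (7), minus the $i$th summand on the left, is

$$\xi_i^2-\frac{(\sigma\xi_i-\Delta_i)^2}{\sigma^2+s_i^2}=p_i\xi_i^2+2c_i\xi_i-\frac{\Delta_i^2}{\sigma^2+s_i^2}\le p_i+2c_i\xi_i-c_i^2.$$

Also $p_i\le-\log(1-p_i)=\log(1+\sigma^{-2}s_i^2)$, so $\sum_{i\le n}p_i\le2\gamma_n$ by (6). On every sample path, then,

$$W_n\le M+2\gamma_n+2S_n-V_n,\tag{11}$$

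$$V_n\le2\gamma_n\max_{0\le i<n}W_i.\tag{12}$$

*The Chernoff bound.* Because $f$ is fixed, $\mathcal F_n$ is generated by $\varepsilon_{1:n}$ and the independent auxiliary randomness. Hence $\mathbb E[\xi_i\mid\mathcal F_{i-1}]=0$, while $c_i$ is $\mathcal F_{i-1}$-measurable. As in Hoeffding (1963) and Azuma (1967), use $e^{\theta\xi}\le\cosh\theta+\xi\sinh\theta$ for $|\xi|\le1$ and $\cosh\theta\le e^{\theta^2/2}$ to get

$$\mathbb E\big[e^{\lambda c_i\xi_i-\lambda^2c_i^2/2}\mid\mathcal F_{i-1}\big]\le1.\tag{13}$$

Iterating gives $\mathbb E\,e^{\lambda S_n-\lambda^2V_n/2}\le1$. By Markov's inequality, for fixed $\lambda,u>0$,

$$\Pr\{2S_n>\lambda V_n+2u/\lambda\}\le e^{-u}.$$

For each $n\ge1$, take $\lambda=1/(4\gamma_n)$ and $u=2\ell_n$, where $\ell_n=\log((n+1)/\delta)$. The failure probabilities sum to at most $\sum_{n\ge1}\delta^2/(n+1)^2<\delta$.

*The induction.* If no failure occurs, drop the term $-V_n$ from (11) and use (12). For all $n\ge1$,

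$$W_n\le M+(2+16\ell_n)\gamma_n+\tfrac12\max_{0\le i<n}W_i.\tag{14}$$

Since $\ell_n>1/2$, we have $2+16\ell_n\le80\ell_n^3$, so the first two terms total at most $\alpha_{n+1}/2$. If $W_i\le\alpha_{i+1}$ for all $i<n$, the last term is also at most $\alpha_{n+1}/2$. By induction, $W_n\le\alpha_{n+1}$ for all $n$. ∎

**Proof** [Corollary 3] Both sequences are nondecreasing with $\alpha_1\ge M$, so it again suffices to prove $W_n\le\alpha_{n+1}$ for $n\ge1$. For the first sequence, the first two terms of (14) total exactly $\alpha_{n+1}/2$, and the same induction applies.

For the second, (13) shows that $e^{S_n-V_n/2}$ is a nonnegative supermartingale starting at $1$. By the inequality of Ville (1939), such a process ever exceeds $1/\delta$ with probability at most $\delta$. Outside that event, $2S_n-V_n\le2\log(1/\delta)$ for all $n$, and (11) gives the claim. ∎
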